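\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\Pat}{\mathrm{Pat}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\gnor}{\mathsf{nor}}
\newcommand{\gor}{\mathsf{or}}
\newcommand{\gand}{\mathsf{and}}
\newcommand{\gleaf}{\mathsf{leaf}}
\newcommand{\wild}{\mathord{?}}
\newcommand{\cc}{\textsc{Compatible Choice}}

\title{The Parameter Dependence of Dynamic Belief Update:\\
Conditional Tower Lower Bounds and a Trichotomy for Preconditions}
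\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Belief Update (DBU) is a model of theory of mind based on dynamic epistemic logic. If the agents, the propositions, the query and the size of the preconditions are fixed, then DBU is solvable in time $g(u)\cdot n^{O(1)}$, where $u$ is the number of updates and $n$ is the input size. We show that $g$ cannot be elementary unless $\mathrm{FPT}=\mathrm{W}[1]$. For preconditions of modal depth $d\ge1$, a tower of exponentials of height $du+O(1)$ suffices, and under the same assumption no computable amount tending to infinity can be subtracted from this height. This holds already for two agents and single-pointed S5 models without postconditions. We also classify every finite vocabulary of preconditions, closed under renaming and under adding propositional conditions, over S5 models and over arbitrary models. For single-pointed instances and queries of order $o\geq 1$, assuming the Exponential Time Hypothesis, exactly three worst cases occur: polynomial time, an $(o+1)$-fold exponential dependence on $u$, and a tower of height $\Theta(u)$.
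\end{abstract}

\section{Introduction}

Suppose that you are watching two friends play cards. One of them hesitates, and you conclude that she does not know who holds the ace. Later the other bids with confidence, and you conclude that he does know. Each player has seen what you saw, so each observation changes what you can learn from the next one. Keeping track of all this is an exercise in theory of mind (ToM). How fast does its cost grow with the number of observations? And does it matter whether they reveal ignorance or knowledge?

Van de Pol, van Rooij and Szymanik \cite{prs15,prs18} formalized this kind of reasoning in dynamic epistemic logic (DEL). Their problem \textsc{Dynamic Belief Update} (DBU) asks whether a statement about beliefs, the \emph{query}, holds after a given sequence of actions. They proved it PSPACE-complete and studied seven parameters: the numbers of agents~($a$), propositions~($p$), updates~($u$) and events per action~($e$), the size of the preconditions~($c$), and the size~($f$) and modal depth or \emph{order}~($o$) of the query. They found fixed-parameter tractability for $\{e,u\}$. Bolander and Lequen \cite{bl} settled the combinations that were left open, and found that $\{a,c,o,p,u\}$, and hence $\{a,c,f,p,u\}$, is tractable too.

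This second tractable region is the only one that allows actions with many events. Tractability says nothing, however, about how the running time depends on the parameters. We determine how far that dependence can be improved. Write $\tow(j)$ for a tower of $j$ twos and $\exp_j$ for the $j$-fold exponential function.

Our first result is that, unless $\mathrm{FPT}=\mathrm{W}[1]$, every update costs one exponential for each level of modal depth in its preconditions. For fixed agents, propositions and query, and preconditions of depth $d\ge1$, time $\tow(du+O(1))\cdot n^{O(1)}$ is enough. Time $\tow(du-r(u))\cdot n^{O(1)}$ is not enough, for any computable $r$ that increases to infinity, however slowly (Theorem~\ref{thm:tower}). In the hard instances $a$, $c$, $f$, $o$ and $p$ are all constant, the query has order one, and the models are S5.

Our second result says which preconditions are responsible (Theorem~\ref{thm:tri}). Fix any finite vocabulary of modal preconditions, in which agents and propositions may be renamed and to which propositional conditions may be added. Consider single-pointed instances with fixed agents, propositions and query. If the vocabulary expresses only facts, the problem is polynomial. If it also expresses ignorance, but nothing that adding possible worlds can falsify, then we give an algorithm with elementary dependence $\exp_{o+1}(O(u))$. Under the Exponential Time Hypothesis (ETH) this is optimal for every such vocabulary and every $o\ge1$. Every other vocabulary forces a tower of height $\Theta(u)$, unless $\mathrm{FPT}=\mathrm{W}[1]$.

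Earlier hardness results for DEL model checking \cite{as,prs15,hp,bl} concern the intractable cases, and we know of no earlier non-elementary lower bound within the tractable ones. The method of proving such bounds by encoding numbers in structures of depth about $\log^*n$ is due to Frick and Grohe \cite{fg}. Achilleos, Lampis and Mitsou \cite{alm} used it for modal satisfiability parameterized by modal depth. Their reduction writes the instance into a large formula, whereas all our formulas have constant size. Products of Kripke models were studied from a parameterized viewpoint in \cite{dls}, and G\"oller, Jung and Lohrey \cite{gjl} proved non-elementary bounds on the size of decompositions of modal formulas over products. Iterated exponentials also occur in depth-bounded epistemic planning \cite{bbm}, where the action sequence has to be found. Our main new tools are an encoding that lets a product of arbitrarily many trees gain one exponential per modal step, and a way to evaluate that product using any given non-factual precondition.

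Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} defines the problems. Section~\ref{sec:results} contains the lower bounds, then the upper bounds, and then the classification. Section~\ref{sec:disc} returns to ToM.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamic Epistemic Logic}

Let $\A$ and $P$ be finite non-empty sets of agents and propositions. Formulas are built from $P$ with the Boolean connectives and the operators $B_a$ for $a\in\A$. We abbreviate $\neg B_a\neg$ by $\hat B_a$. The \emph{(modal) depth} of a formula is its maximal nesting of these operators.

\begin{definition}[Models and states]
An epistemic model $M$ has a finite set of worlds, a binary relation $R_a$ for each agent, and a valuation of $P$ at each world. The formula $B_a\psi$ holds at a world if $\psi$ holds at all its $R_a$-successors. A state is a model with a non-empty set of designated worlds. It satisfies $\psi$ if all its designated worlds do.
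\end{definition}

\begin{definition}[Actions and product update \cite{bms,prs15}]
An action $\E$ has a finite set of events, a relation $Q_a$ for each agent, and a non-empty set of designated events. Each event $e$ has a formula $\pre(e)$ as its precondition and a conjunction of literals as its postcondition. We write $\post_e(\nu)$ for the valuation $\nu$ with these literals made true. The worlds of $M\otimes\E$ are the pairs $(w,e)$ with $M,w\models\pre(e)$. Relations and designation are defined componentwise, and the valuation of $(w,e)$ is obtained by applying $\post_e$ to that of $w$.
\end{definition}

A state or action is \emph{single-pointed} if it has one designated element, and \emph{S5} if all its relations are equivalence relations. Throughout, $\C$ is either the class of all models and actions or the class of S5 models and actions.

Submodels are always induced, and $M-X$ is the submodel without the worlds in $X$. A submodel is \emph{generated} if it is closed under successors. A \emph{bounded morphism} is a map that preserves valuations and sends the $a$-successors of each world onto the $a$-successors of its image. Truth is invariant under generated submodels and bounded morphisms \cite{brv}. Consequently, if $M'$ is a generated submodel of $M$, then $M'\otimes\E$ is a generated submodel of $M\otimes\E$.

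\subsection{Parameterized Complexity Theory}

A problem with parameter $k$ is in FPT if it can be solved in time $g(k)\cdot n^{O(1)}$ for a computable $g$. We call $g$ the \emph{parameter dependence}. Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The dependence is \emph{elementary} if it is bounded by some $\exp_j$. Let $\tow(j)=\exp_j(1)$, with $\tow(j)=1$ for $j<0$, and let $\log^*L$ be the least $t\geq0$ with $\tow(t)\ge L$. We call $r:\mathbb N\to\mathbb N$ a \emph{saving} if it is computable, non-decreasing and unbounded. We write $[k]$ for $\{1,\dots,k\}$.

We use two known results. First, ETH implies that there is a $\beta>0$ such that satisfiability of 3CNF formulas with $m$ clauses cannot be decided in time $O(2^{\beta m})$ \cite{ipz}. Second, \textsc{Multicolored Clique} is W[1]-hard \cite{fhrv}, as well as NP-hard. This problem asks, for a graph whose vertices have $k$ colors, whether there is a clique with one vertex of each color; the parameter is $k$. Recall also that ETH implies $\mathrm{FPT}\neq\mathrm{W}[1]$ \cite{flum}.

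Strings in $\{0,1,\wild\}^L$ are \emph{compatible} if there is no position at which one of them has $0$ and another has~$1$. All our reductions start from the following problem.

\begin{framed}
\noindent\cc

\noindent\textit{Instance:} A length $L\ge2$ and sets $\F_1,\dots,\F_k\subseteq\{0,1,\wild\}^L$.

\noindent\textit{Parameter:} $k$.

\noindent\textit{Question:} Are there compatible strings $s_1\in\F_1,\dots,s_k\in\F_k$?
\end{framed}

It is W[1]-hard and NP-hard. Indeed, given a colored graph, take one position per vertex. The string of a vertex has $1$ at that vertex, $\wild$ at its neighbors, and $0$ elsewhere. Distinct vertices have compatible strings exactly when they are adjacent. Let $\F_i$ consist of the strings of the vertices of color $i$.

\section{Dynamic Belief Update with a Fixed Vocabulary}\label{sec:model}

An instance of DBU consists of $\A$, $P$, a state $M$, actions $\E_1,\dots,\E_u$ and a query $\varphi$. The actions must be \emph{applicable}, that is, some designated world remains after every update. The question is whether $M\otimes\E_1\otimes\dots\otimes\E_u\models\varphi$. We call an action \emph{modal} if one of its preconditions contains a modal operator.

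We want to describe an observer who can recognize finitely many kinds of evidence about mental states, such as ``this agent knows that fact''. It should not matter which agent or fact is involved. A \emph{vocabulary} is therefore a finite set $\Pi$ of formulas, and a \emph{variant} of a formula is obtained by injectively renaming its agents and its propositions. A \emph{setting} is a triple $S=(\A,P,\varphi)$. Its \emph{order} is the depth of $\varphi$.

\begin{framed}
\noindent$\mathrm{DBU}_\C(\Pi,S)$

\noindent\textit{Instance:} A single-pointed state $M$ and an applicable sequence of single-pointed actions $\E_1,\dots,\E_u$, all in $\C$ and over $\A$ and $P$. Every precondition has the form $\lambda$ or $\lambda\wedge\pi$, where $\lambda$ is propositional and $\pi$ is a variant of a member of $\Pi$.

\noindent\textit{Parameter:} $u$.

\noindent\textit{Question:} Does $M\otimes\E_1\otimes\dots\otimes\E_u$ satisfy $\varphi$?
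\end{framed}

The \emph{multi-pointed version} allows any non-empty sets of designated worlds and events. In both versions the number of events is unrestricted. Constants in our bounds may depend on $\Pi$ and $S$.

\begin{definition}[Factual and monotone formulas]
A formula $\pi$ is factual if it is equivalent over $\C$ to a propositional formula. It is monotone if $M,w\models\pi$ implies $M',w\models\pi$ whenever $M$ is a submodel of $M'\in\C$.
\end{definition}

Factual formulas are monotone. So is $\hat B_aq\wedge\hat B_a\neg q$, which says that $a$ does not know whether $q$. The formula $B_aq$ is not monotone, and neither is the precondition $\neg\hat B_iy\vee y$ in the PSPACE-hardness proof of \cite{prs15}.

\section{Complexity Results}\label{sec:results}

\subsection{Lower Bounds}

The plan is as follows. We turn each set $\F_i$ into a very shallow tree, such that the product of the $k$ trees, read as a Boolean circuit, answers \cc. We then form this product with $k-1$ updates that have propositional preconditions. A few modal updates evaluate the circuit from the bottom up.

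\subsubsection{Products of Trees}

A \emph{tree} is a finite rooted tree in which every node has a \emph{color} consisting of a \emph{gate} in $\{\gnor,\gor,\gand,\gleaf\}$ and a \emph{name} in $\{0,1\}$. The name is $0$ unless we say otherwise. We reserve the word \emph{leaf} for nodes with gate $\gleaf$. These have no children, but other nodes may be childless too. The root has depth $0$. Every node is \emph{on} or \emph{off}:
\begin{itemize}
\item a leaf is on;
\item a $\gnor$-node is on iff none of its children is on;
\item an $\gor$-node is on iff some child is on;
\item an $\gand$-node is on iff some child named $0$ is on and some child named $1$ is on.
\end{itemize}
A tree is on if its root is.

Let $T_1,\dots,T_k$ have roots of the same color. The root of the \emph{product} $T_1\times\dots\times T_k$ is the tuple of roots. The children of $(x_1,\dots,x_k)$ are the tuples $(x_1',\dots,x_k')$ in which each $x'_i$ is a child of $x_i$ and all $x_i'$ have the same color. A tuple has the color of its entries. The product is associative up to isomorphism, and the subtree at a tuple is the product of the subtrees at its entries.

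We want products to test compatibility. To make an induction possible, we let them test a second condition as well.

\begin{definition}[Code]
Fix $k$. A code of length $L$ consists of trees $D_i(s,F)$, for $i\in[k]$, $s\in\{0,1,\wild\}^L$ and $F\subseteq\{0,1\}$. Their roots have a common color and are not leaves, and
\[
D_1(s_1,F_1)\times\dots\times D_k(s_k,F_k)\text{ is on}
\iff
s_1,\dots,s_k\text{ are compatible and }\textstyle\bigcup_iF_i=\{0,1\}.
\]
The size and height of a code are the maximal size and height of its trees.
\end{definition}

There is a code of length $0$ and height $1$: take a $\gnor$-root with a leaf named $b$ for each $b\in\{0,1\}\setminus F$. The root of a product of these trees has a child exactly when some $b$ is missing from every $F_i$.

\begin{lemma}\label{lem:step}
A code of length $L$ yields a code of any length $L'\le2^L$. The height grows by one, the size grows by a factor of at most $L'+4$, and the only new nodes are a $\gnor$-root and leaves directly below it.
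\end{lemma}

\begin{proof}
The idea is that a child of the product root is an objection. Each factor may either pass or point to a position of its string and report the bit there. The old code checks that all pointers agree and that both bits are reported.

Formally, give the positions $j\in[L']$ distinct addresses $\bar\jmath\in\{0,1\}^L$. The tree $D'_i(s,F)$ has a $\gnor$-root with the following subtrees:
\begin{itemize}
\item a leaf named $b$, for each $b\in\{0,1\}\setminus F$;
\item the tree $D_i(\wild^L,\emptyset)$;
\item the tree $D_i(\bar\jmath,\{s(j)\})$, for each $j$ with $s(j)\ne\wild$.
\end{itemize}
Consider the root of the product of the trees $D'_i(s_i,F_i)$. Each of its children is a tuple of leaves or a tuple of roots of old trees. A child of the first kind exists iff $\bigcup_iF_i\neq\{0,1\}$, and it is on. A child of the second kind is on iff all factors that do not pass use the same address $\bar\jmath$, and both $0$ and $1$ occur among their bits $s_i(j)$. If there is such a child, the strings are incompatible. Conversely, if two strings conflict at $j$, we obtain such a child by letting these two factors point to $j$ and the others pass. So the root is on iff both required conditions hold.
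\end{proof}

Without $\gnor$-gates we can still double the length at each level.

\begin{lemma}\label{lem:pos}
Let $t\geq1$ and $L+2\lceil\log k\rceil\le2^t$. There is a code of length $L$ and size $O(k^22^t)$ whose trees consist, from the top, of an $\gor$-root, $t$ levels of $\gand$-nodes, a level of $\gor$-nodes and a level of leaves.
\end{lemma}

\begin{proof}
For $z\in\{0,1,\wild\}^{2^t}$, build $Z(z)$ from the complete binary tree of height $t$, with siblings named $0$ and $1$. The $2^t$ nodes at depth $t$ are $\gor$-nodes and the others are $\gand$-nodes. Below the $j$-th $\gor$-node put a leaf named $z(j)$, or leaves of both names if $z(j)=\wild$. A product of such trees has the same binary part, and its $j$-th $\gor$-node has a child iff the strings do not conflict at $j$. So it is on iff the strings are compatible.

Encode pairs $(i_0,i_1)\in[k]^2$ by distinct bit strings $\langle i_0,i_1\rangle$ of length $2^t-L$. Let $D_i(s,F)$ have an $\gor$-root, with a subtree $Z(\langle i_0,i_1\rangle s)$ for each pair such that, for both $b\in\{0,1\}$, $i_b=i$ implies $b\in F$. The product is on iff the $s_i$ are compatible and some pair is available to all factors. A pair is available to all factors iff $0\in F_{i_0}$ and $1\in F_{i_1}$.
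\end{proof}

Given an instance of \cc{} and a code of length $L$, let $T_i$ have a $\gnor$-root with the subtrees $D_i(s,\{0,1\})$ for $s\in\F_i$. Then
\begin{equation}\label{eq:top}
\text{the instance is positive}\iff T_1\times\dots\times T_k\text{ is off.}
\end{equation}

\subsubsection{From Trees to Epistemic Models}

We will use a precondition to detect whether a node still has a child. For this it is enough that the precondition reacts to a single world in a single model.

\begin{definition}[Sensor]
A sensor for $\pi$ is a model $N\in\C$, over the agents and propositions of $\pi$, with distinct worlds $w,v$ such that $\pi$ has different truth values at $w$ in $N$ and in $N-\{v\}$. It is positive if $N,w\models\pi$, and negative otherwise.
\end{definition}

The \emph{basic sensor} is the negative sensor for $B_aq$ that has only the worlds $w$ and $v$, the total relation for $a$, and $q$ true only at $w$.

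\begin{lemma}\label{lem:sensor}
A formula that is not monotone has a negative sensor. A monotone formula that is not factual has a positive sensor.
\end{lemma}

\begin{proof}
For the first claim, take a counterexample to monotonicity and add the missing worlds one at a time until the formula becomes false.

A monotone formula has no negative sensor. If it has no positive sensor either, then its truth at a world $w$ is unchanged when we delete all other worlds, one at a time. In S5 the remaining model is determined by the valuation of $w$, so the formula is factual. For arbitrary models, first pass to a fresh copy of $w$ with the same valuation and successors, and with no incoming edges. The remaining model then has no edges, and the same conclusion follows.
\end{proof}

Fix a set $\Gamma$ of colors that contains those of our trees. Fix also a finite list of \emph{ports}. Port $j$ consists of a formula $\pi_j$, a sensor $(N_j,w_j,v_j)$ for it, and a set $\Gamma_j\subseteq\Gamma$. The list always contains the \emph{basic port}, which has the basic sensor and the set $\Gamma$. For each port $j$ and each $\varepsilon\in\{0,1\}$, take fresh copies of the agents and propositions of $\pi_j$, called the $(\varepsilon,j)$-copies. Let $\pi_j^\varepsilon$ be the corresponding variant. The \emph{parity} of a node is its depth modulo $2$.

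For a tree $T$ we define a state $M(T)$. Its worlds are the nodes of $T$, together with auxiliary worlds $(x,j,z)$ for each node $x$, port $j$ and $z\in N_j\setminus\{w_j,v_j\}$. The root is designated. The \emph{gadget} $G(x,j)$ consists of $x$, the worlds $(x,j,z)$, and the children of $x$ with color in $\Gamma_j$. Define $\rho:G(x,j)\to N_j$ by
\[
\rho(x)=w_j,\qquad \rho(x,j,z)=z,\qquad \rho(x')=v_j\ \text{ for each of these children }x'.
\]
If $x$ has parity $\varepsilon$, we call $G(x,j)$ an $(\varepsilon,j)$-gadget. For fixed $(\varepsilon,j)$ these gadgets are pairwise disjoint. Within each of them, the $(\varepsilon,j)$-copy of an agent relates two worlds iff that agent relates their $\rho$-images, and the $(\varepsilon,j)$-copy of a proposition holds iff that proposition holds at the $\rho$-image. Outside these gadgets, the copied agents have only loops and the copied propositions are false. If all sensors are S5, then so is $M(T)$.

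For example, if there is only the basic port, then $M(T)$ has two agents and no auxiliary worlds. One agent cannot distinguish a node of even depth from its children, and the other cannot distinguish a node of odd depth from its children.

Finally, we give every world a \emph{label}. The label of a node is its parity and color. The label of $(x,j,z)$ consists of the parity of $x$, together with $j$ and $z$. Labels are recorded by distinct valuations of some additional propositions. The sets of agents and propositions depend only on $\Gamma$ and the ports.

We use two kinds of actions, both without postconditions.
\begin{itemize}
\item The action $\E(T)$ has the same points, relations and designated point as $M(T)$. The precondition of an event is the propositional formula that describes its label.
\item Let $H$ bound the height of our trees. Let $U$ be the tree of height $H$ with a $\gnor$-root in which every non-leaf node of depth less than $H$ has exactly one child of each color in $\Gamma$. For a depth $\delta\ge1$, a gate $\gamma$ and a formula $\psi$, the action $\Test(\delta,\gamma,\psi)$ is $\E(U)$ with $\psi$ conjoined to the preconditions of the $\gamma$-nodes at depth $\delta$.
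\end{itemize}
A state \emph{contains} another if the latter is isomorphic to a generated submodel of it with the same designated worlds. The two states then satisfy the same formulas.

\begin{lemma}\label{lem:sim}
Let $T,T'$ be trees of height at most $H$ with root color $(\gnor,0)$, and let $X$ be a set of non-root nodes of $T$.
\begin{enumerate}
\item If a state contains $M(T)$, then its update with $\E(T')$ contains $M(T\times T')$.
\item If a state contains $M(T)-X$, then its update with $\Test(\delta,\gamma,\psi)$ contains $M(T)-(X\cup X')$, where $X'$ is the set of remaining $\gamma$-nodes at depth $\delta$ at which $\psi$ is false in $M(T)-X$.
\item Let $x\notin X$ be a node of parity $\varepsilon$. If the sensor of port $j$ is positive, then $\pi_j^\varepsilon$ holds at $x$ in $M(T)-X$ iff $x$ has a child outside $X$ with color in $\Gamma_j$. If it is negative, then $\pi_j^\varepsilon$ holds iff $x$ has no such child.
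\end{enumerate}
\end{lemma}

\begin{proof}
(1) Updates preserve generated submodels, so we may assume that the state is $M(T)$. The worlds of $M(T)\otimes\E(T')$ are the pairs with equal labels. Map each node $(x,x')$ of $T\times T'$ to the pair $(x,x')$, and each auxiliary world $((x,x'),j,z)$ to the pair $((x,j,z),(x',j,z))$. This map is injective and preserves labels and the designated world.

Fix $(\varepsilon,j)$. Whether a world lies in an $(\varepsilon,j)$-gadget depends only on its label and on whether it is the root. Hence, if a world of $M(T\times T')$ lies in no such gadget, neither do the two components of its image. Then the world and its image have only a loop for the copied agents, and the copied propositions are false at both.

Otherwise the world lies in some $G((x,x'),j)$. For the copied agents, every successor of its image is a pair in $G(x,j)\times G(x',j)$ with equal labels. Such a pair is $(x,x')$, a pair of corresponding auxiliary worlds, or a pair of children of equal color. These are exactly the images of the members of $G((x,x'),j)$. Each member has the same $\rho$-value as both components of its image, so relations and valuations agree. Thus the map is an isomorphism onto a generated submodel.

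(2) Again we may assume that the state is $M(T)-X$. The first projection is an isomorphism from $T\times U$ to $T$. By (1), $M(T)\otimes\E(U)$ therefore has a generated copy of $M(T)$. The updated state is a submodel of $M(T)\otimes\E(U)$. Its intersection with that copy is generated in it, and lacks exactly the nodes in $X\cup X'$.

(3) The agents of $\pi_j^\varepsilon$ never lead out of $G(x,j)$. For the agents and propositions of this formula, $\rho$ is a bounded morphism from $G(x,j)\setminus X$ onto $N_j$ if such a child remains, and onto $N_j-\{v_j\}$ otherwise.
\end{proof}

Let $a^\varepsilon$ and $q^\varepsilon$ be the copies belonging to the basic port. Define formulas $\alpha^\varepsilon_\ell$ of depth $\ell$ by
\[
\alpha^\varepsilon_0=\top,\qquad
\alpha^\varepsilon_{\ell+1}=B_{a^\varepsilon}\bigl(q^\varepsilon\vee\neg\alpha^{1-\varepsilon}_\ell\bigr).
\]
We say that $X$ \emph{settles depth} $\delta$ if it contains no node of smaller depth, and its nodes of depth $\delta$ are exactly those that are off. The empty set settles any depth at which all nodes are leaves.

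\begin{lemma}\label{lem:alpha}
Suppose that $X$ settles depth $\delta+\ell$, and that all nodes at depths $\delta,\dots,\delta+\ell-1$ are $\gnor$-nodes or leaves. Then a node $x\notin X$ of depth $\delta$ and parity $\varepsilon$ satisfies $\alpha_\ell^\varepsilon$ in $M(T)-X$ iff it is on.
\end{lemma}

\begin{proof}
We use induction on $\ell$. For $\ell=0$ both sides hold. For $\ell>0$, the $a^\varepsilon$-successors of $x$ are $x$ and its remaining children, and among these $q^\varepsilon$ holds only at $x$. By the induction hypothesis, $\alpha^\varepsilon_\ell$ says that no remaining child is on. Every removed child is off, so it says that no child is on. For a $\gnor$-node or a leaf, this is equivalent to being on.
\end{proof}

\subsubsection{The Reductions}

All three reductions begin with the state $M(T_1)$ and the actions $\E(T_2),\dots,\E(T_k)$, for the trees in~\eqref{eq:top}. By Lemma~\ref{lem:sim}(1), the resulting state contains $M(T)$, where $T=T_1\times\dots\times T_k$. The remaining actions are tests. No test removes the root, so the sequence is applicable. In a test at depth $\delta$, we always take $\varepsilon=\delta\bmod2$.

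\begin{theorem}\label{thm:tower}
For every $d\ge1$ there is a finite set of preconditions of depth at most $d$, over two agents and three propositions, with the following property. Restrict DBU to these preconditions, to single-pointed S5 states and actions without postconditions, and to the query $\hat B_a\neg q$. Let $h$ denote the number of modal actions.
\begin{enumerate}
\item Unless $\mathrm{FPT}=\mathrm{W}[1]$, the problem is not solvable in time $\tow(du-r(u))\cdot n^{O(1)}$ for any saving $r$.
\item Unless $\mathrm{P}=\mathrm{NP}$, it is not solvable in time $\tow(dh-d-2)\cdot n^{O(1)}$.
\end{enumerate}
In particular, unless $\mathrm{FPT}=\mathrm{W}[1]$, no fpt-algorithm for $\{a,c,f,o,p,u\}$-DBU has elementary parameter dependence.
\end{theorem}

\begin{proof}
Take an instance of \cc{} and let $t=\log^*L$. Put $L_0=L$ and $L_{j+1}=\lceil\log L_j\rceil$, so that $L_t=1$ and $L_{t+1}=0$. Starting from the code of length $0$, apply Lemma~\ref{lem:step} to obtain codes of lengths $L_t,\dots,L_0$. The last has height at most $t+2$ and size at most
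\[
3\prod_{j=0}^t(L_j+4)\le3(L+4)(\log L+5)^t=L^{O(1)}.
\]
So the trees $T_i$ have height at most $H=t+3$, their nodes at depth $H$ are leaves, and they can be built in polynomial time. The tree $U$ has size $2^{O(H)}$, which is also polynomial.

Use only the basic port, and let $\Gamma$ consist of $(\gnor,0)$, $(\gleaf,0)$ and $(\gleaf,1)$. There are two agents. The proposition $q=q^0$ records the parity, and $q^1$ can be replaced by $\neg q$. Two more propositions record the color.

Let $h=\lceil(t+2)/d\rceil$. Since $1+hd\ge H$, the empty set settles depth $1+hd$. Apply $\Test(\delta,\gnor,\alpha_d^\varepsilon)$ for
\[
\delta=1+(h-1)d,\ \dots,\ 1+d,\ 1,
\]
in this order. By Lemmas~\ref{lem:sim}(2) and~\ref{lem:alpha}, after the test at depth $\delta$ the removed nodes settle depth $\delta$. At the end, the query $\hat B_{a^0}\neg q$, which is equivalent to $\neg\alpha_1^0$, holds iff $T$ is off. By~\eqref{eq:top} the reduction is correct. Its preconditions come from a finite set that depends only on $d$.

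We have $u=k-1+h$ and $dh\le t+d+1$. Hence
\begin{equation}\label{eq:small}
\tow(dh-d-2)\le\tow(t-1)<L.
\end{equation}
An algorithm as in (2) would thus solve \cc{} in polynomial time.

Now consider an algorithm as in (1). If $r(u)\ge dk+2$, then $du-r(u)\le dh-d-2$, so by~\eqref{eq:small} it runs in polynomial time. Otherwise $u$ is bounded by a computable function of $k$, and so is $\tow(du)$. This puts \cc{} in FPT.

The last claim follows from (1) with $r(u)=\lfloor u/2\rfloor$, because $a,c,f,o,p$ are constant.
\end{proof}

\begin{proposition}\label{prop:neg}
If $\Pi$ contains a formula that is not monotone, then there is a setting $S$ of order $1$ such that, unless $\mathrm{FPT}=\mathrm{W}[1]$, $\mathrm{DBU}_\C(\Pi,S)$ is not solvable in time $\tow(u-r(u))\cdot n^{O(1)}$ for any saving $r$.
\end{proposition}

\begin{proof}
Use the trees of the previous proof. In addition to the basic port, take a port $j$ with that formula, a negative sensor for it (Lemma~\ref{lem:sensor}), and $\Gamma_j=\Gamma$. Apply $\Test(\delta,\gnor,\pi_j^\varepsilon)$ for $\delta=t+2,\dots,1$. If the removed nodes settle depth $\delta+1$, then by Lemma~\ref{lem:sim}(2,3) this test removes exactly the nodes at depth $\delta$ that have a child that is on. So afterwards they settle depth $\delta$. At the end, the query $\neg\alpha_1^0$ holds iff $T$ is off. The time analysis is that of Theorem~\ref{thm:tower} with $d=1$.
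\end{proof}

\begin{proposition}\label{prop:pos}
Suppose that $\Pi$ contains a monotone formula $\pi$ that is not factual, and assume ETH. For every $o\ge1$ there is a setting $S$ of order $o$ such that $\mathrm{DBU}_\C(\Pi,S)$ is not solvable in time $\exp_{o+1}(u/3)\cdot n^{O(1)}$. For the multi-pointed version, the same holds with $\exp_{o+2}(u/3)$.
\end{proposition}

\begin{proof}
This time the tests evaluate the trees of Lemma~\ref{lem:pos}, and the query evaluates the $\gnor$-levels above them. Let $\Gamma$ contain all eight colors. Besides the basic port, take three ports with $\pi$ and a positive sensor for it. Their color sets are $\Gamma$, the colors named $0$, and the colors named $1$. The query is $\neg\alpha^0_o$. This fixes $S$.

Let $k$ be a constant, to be chosen later. Take a 3CNF formula with $m$ clauses, for large $m$, and number its variables within $[L]$, where $L=3m$. Split the clauses into $k$ groups of at most $\lceil m/k\rceil$ clauses. Let $\F_i$ consist of the satisfying assignments to the variables of group $i$, with $\wild$ at all other positions. Then $|\F_i|\le8^{\lceil m/k\rceil}$, and a compatible choice exists iff the formula is satisfiable.

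Define $L_j$ as before and put $t=\lceil\log(L_{o-1}+2\lceil\log k\rceil)\rceil$. Take the code of length $L_{o-1}$ from Lemma~\ref{lem:pos}, and apply Lemma~\ref{lem:step} $o-1$ times to reach length $L$. In $T$, the nodes at depths below $o$ are $\gnor$-nodes or leaves, and those at depth $o$ are $\gor$-nodes or leaves. They are followed by $t$ levels of $\gand$-nodes, one level of $\gor$-nodes, and leaves at depth $H=o+t+2$.

We settle the depths $H-1,\dots,o$ in turn. By Lemma~\ref{lem:sim}(2,3), a level of $\gor$-nodes needs one test, using the positive port with all colors. A level of $\gand$-nodes needs two tests, one for each name. By Lemma~\ref{lem:alpha}, the query then holds iff $T$ is off, that is, iff the formula is satisfiable.

The number of updates is
\[
u=(k-1)+(2t+2)\le2\log^{(o)}L+O(1),
\]
where $\log^{(o)}$ is the $o$-fold logarithm. Thus $\log^{(o)}L-u/3$ tends to infinity, and so $\exp_o(u/3)/m$ tends to $0$. The code and the tree $U$ have size polynomial in $m$. The instance can therefore be built in time $2^{O(m/k)}\cdot m^{O(1)}$, where the constant in the first exponent is independent of $k$. An algorithm with the stated running time would decide satisfiability in time
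\[
2^{\exp_o(u/3)}\cdot2^{O(m/k)}\cdot m^{O(1)}.
\]
For any $\beta>0$ this is $O(2^{\beta m})$ once $k$ is large enough, contradicting ETH.

For the multi-pointed version, carry out the construction for order $o+1$. In the initial state and in all actions, designate all nodes of depth at most $1$. A pair of designated points has equal labels iff it consists of two roots or of two depth-$1$ nodes of equal color. So the final designated worlds are exactly the nodes of $T$ of depth at most $1$. Use the query $q^0\vee\neg\alpha_o^1$, which has order $o$. It is true at the root. By Lemma~\ref{lem:alpha}, it is true at a node of depth $1$ iff that node is off. Hence the final state satisfies it iff $T$ is on, that is, iff the formula is unsatisfiable. The same time analysis applies.
\end{proof}

\subsection{Upper Bounds}

Our first upper bound rests on the observation of Bolander and Lequen \cite{bl} that an update with preconditions of depth $d$ turns $(j+d)$-bisimilar states into $j$-bisimilar ones. We include a proof because we need the exact height of the tower.

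\begin{proposition}\label{prop:types}
For fixed $\A$ and $P$, DBU is solvable in time $\tow(o+d_1+\dots+d_u+O(1))\cdot n^{O(1)}$, where $d_i$ is the maximal depth of a precondition in $\E_i$. This includes multi-pointed instances.
\end{proposition}

\begin{proof}
Let $\Theta_0$ be the set of valuations. Let $\Theta_{j+1}$ consist of all pairs $(\nu,(Y_a)_{a\in\A})$ of a valuation and subsets $Y_a\subseteq\Theta_j$. The $0$-type of a world is its valuation. Its $(j+1)$-type is its valuation together with the sets of $j$-types of its successors. A formula of depth at most $j$ can be evaluated on a member of $\Theta_j$ by following the truth definition.

For an action with preconditions of depth at most $d$, we define partial maps $\Phi_{e,j}:\Theta_{j+d}\to\Theta_j$. The value $\Phi_{e,j}(\theta)$ is defined iff $\theta$ satisfies $\pre(e)$. Its valuation is $\post_e$ of the valuation of $\theta$. If $j>0$ and $\theta=(\nu,(Y_a)_a)$, its $a$-component is the set of all defined values $\Phi_{e',j-1}(\theta')$ with $eQ_ae'$ and $\theta'\in Y_a$. By induction on $j$, $\Phi_{e,j}$ sends the $(j+d)$-type of $w$ to the $j$-type of $(w,e)$, and is undefined on it if $(w,e)$ does not exist.

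Let $D=o+\sum_id_i$. Compute the set of $D$-types of the designated worlds. For each action in turn, tabulate the maps and replace the current set by the union of its images under the designated events. Evaluate the query on the resulting $o$-types. This takes time polynomial in $n$ and $|\Theta_D|$.

Put $z_j=2(|P|+|\A||\Theta_j|)$. Then $z_{j+1}=2(|P|+|\A|2^{z_j/2})$, which is at most $2^z$ whenever $z\ge z_j$ and $z$ exceeds a constant. So $z_D$, and any fixed power of it, is at most $\tow(D+O(1))$.
\end{proof}

For monotone preconditions we can do much better. We move the query backwards through the actions, as in the usual reduction axioms \cite{bms}. The formulas become deeper, but their negations do not become more deeply nested, and this keeps their number elementary. Fix $\A$ and $P$, and identify a valuation with the conjunction of literals that describes it.

\begin{definition}[Pattern]
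A pattern is a formula
\begin{equation}\label{eq:pat}
\tau=\nu\wedge\bigwedge_{\sigma\in\Sigma}\neg\sigma\wedge\bigwedge_{i=1}^{\ell}\hat B_{a_i}\tau_i,
\end{equation}
where $\nu$ is a valuation, $\Sigma$ is a finite, possibly empty, set of patterns, $\ell\ge0$, and the $\tau_i$ are patterns. Its rank is the maximum of $1$, the ranks of the $\tau_i$, and the numbers $1+\mathrm{rank}(\sigma)$ for $\sigma\in\Sigma$. Its weight is $1$ plus the sum of the weights of the $\tau_i$. We write $\Pat(j,m)$ for the set of patterns of rank at most $j$ such that the pattern and all patterns used to build it have weight at most $m$.
\end{definition}

A member of $\Pat(j,m)$ is given by an ordered tree with at most $m$ nodes, with an agent on each edge, and with a valuation and a subset of $\Pat(j-1,m)$ at each node. So $|\Pat(j,m)|\le2^{O(m(1+|\Pat(j-1,m)|))}$. As $\Pat(0,m)$ is empty, for fixed $j\ge1$ we get
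\begin{equation}\label{eq:count}
|\Pat(j,m)|\le\exp_j(O(m)).
\end{equation}
The conjunction of two patterns is inconsistent if their valuations differ. Otherwise, collecting the conjuncts makes it a pattern again.

Part (2) of the next lemma is a form of the modal preservation theorem for extensions \cite{abn}. We prove it in a way that covers finite S5 models.

\begin{lemma}\label{lem:nf}
\begin{enumerate}
\item A formula of depth at most $j$ is equivalent to a disjunction of patterns of rank at most $j+1$. If $j\ge1$, it is also equivalent to a Boolean combination of patterns of rank at most $j$.
\item A monotone formula is equivalent over $\C$ to a disjunction of patterns of rank $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $j=0$, use a disjunction of valuations. For $j\ge1$, the formula is a Boolean combination of valuations and formulas $\hat B_a\psi$ with $\psi$ of depth less than $j$. By induction, each $\hat B_a\psi$ is equivalent to a disjunction of patterns $\nu\wedge\hat B_a\tau$ of rank at most $j$. This gives the second claim. For the first, pass to disjunctive normal form, split each disjunct by valuation, and collect conjuncts.

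(2) Let $\pi$ be monotone of depth $d$. For a world $x$ with valuation $\nu$, put $\tau_0(x)=\nu$ and
\[
\tau_{j+1}(x)=\nu\wedge\bigwedge_{a\in\A}\ \bigwedge_{xR_ax'}\hat B_a\tau_j(x'),
\]
omitting repeated conjuncts. These are patterns of rank $1$, and for each $j$ only finitely many arise. Since $x$ satisfies $\tau_j(x)$, it suffices to show the following for $M,M'\in\C$: if $M,w\models\pi$ and $M',w'\models\tau_d(w)$, then $M',w'\models\pi$.

Let $Y$ be the tree of agent-labeled paths in $M$ that start at $w$ and have length at most $d$. A path has the valuation of its endpoint. In the S5 case, keep only paths that never use the same agent twice in a row, and close each relation to an equivalence relation. Each $a$-class then consists of a path whose last step is not an $a$-step, together with its one-step $a$-extensions. In both cases, the $a$-successors of a path of length $j<d$ have length at most $j+1$, and their endpoints are exactly the $a$-successors of its endpoint. By induction on formulas, a path of length $j$ agrees with its endpoint on formulas of depth at most $d-j$. So $\pi$ holds at the root of $Y$.

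Since $w'$ satisfies $\tau_d(w)$, we can choose, from the root downwards, a map $\eta:Y\to M'$ that sends the root to $w'$, preserves tree edges, and sends each path of length $j$ ending in $x$ to a world satisfying $\tau_{d-j}(x)$. It preserves valuations. In the S5 case it also preserves the closed relations, because $M'$ is S5.

Let $Y^+=Y$ in the S5 case. Otherwise, let $Y^+$ be $Y$ with one new world that is a successor of every world, including itself, for every agent. Give $Y^+\times M'$ the componentwise relations and the valuation of the second component. This model is in $\C$. The graph of $\eta$ is a submodel of it that is isomorphic to $Y$, so by monotonicity $\pi$ holds in $Y^+\times M'$ at the pair of the root and $w'$. Every world of $Y^+$ has a successor for every agent, so the projection to $M'$ is a bounded morphism. Hence $M',w'\models\pi$.
\end{proof}

\begin{proposition}\label{prop:mono}
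If all members of $\Pi$ are monotone and $S$ has order $o\ge1$, then $\mathrm{DBU}_\C(\Pi,S)$ is solvable in time $\exp_{o+1}(O(u))\cdot n^{O(1)}$. The multi-pointed version is solvable in time $\exp_{o+2}(O(u))\cdot n^{O(1)}$.
\end{proposition}

\begin{proof}
There are finitely many variants of members of $\Pi$ over $\A$ and $P$. By Lemma~\ref{lem:nf}(2), there is a constant $b\geq2$ such that we can rewrite each precondition, in polynomial time, as a disjunction of members of $\Pat(1,b)$.

Fix an action $\E$. For each event $e$ and pattern $\tau$ we construct a set $\Reg(e,\tau)$ of patterns such that, for all $M\in\C$,
\[
M,w\models\bigvee\Reg(e,\tau)\iff(w,e)\text{ exists in }M\otimes\E\text{ and satisfies }\tau.
\]
For $\tau$ as in~\eqref{eq:pat}, the definition of product update shows inductively that the right-hand side is expressed by
\[
\pre(e)\ \wedge\bigvee_{\nu':\,\post_e(\nu')=\nu}\nu'\ \wedge\ \bigwedge_{\sigma\in\Sigma}\ \bigwedge_{\sigma'\in\Reg(e,\sigma)}\neg\sigma'\ \wedge\ \bigwedge_{i=1}^{\ell}\ \bigvee_{\tau'\in V_i}\hat B_{a_i}\tau',
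\]
where $V_i$ is the union of the sets $\Reg(e',\tau_i)$ with $eQ_{a_i}e'$. Distribute the conjunctions over the disjunctions, discard terms with conflicting valuations, and let $\Reg(e,\tau)$ be the resulting set of patterns.

The patterns of $\pre(e)$ have rank $1$, so by induction the rank does not increase. Also by induction, each resulting pattern has weight at most
\[
b+\sum_i b\cdot\mathrm{weight}(\tau_i)=b\cdot\mathrm{weight}(\tau).
\]
It follows that $\tau\in\Pat(j,m)$ implies $\Reg(e,\tau)\subseteq\Pat(j,bm)$. We tabulate these sets for all $e$ and all $\tau\in\Pat(j,m)$, smaller formulas first. We distribute one conjunct at a time and remove duplicates, so every intermediate set also lies in $\Pat(j,bm)$. The time needed is polynomial in $n$ and $|\Pat(j,bm)|$.

Now start with a fixed set of patterns of rank at most $j$. For $\E_u,\dots,\E_1$ in turn, replace the current set by the union of $\Reg(e,\tau)$ over its members $\tau$ and the designated events $e$. Some designated world of the final state satisfies a starting pattern iff some designated world of the initial state satisfies a resulting pattern. The latter is decided by ordinary model checking. All weights are $O(b^u)$, so by~\eqref{eq:count} the total time is
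\[
\exp_j(O(b^u))\cdot n^{O(1)}\le\exp_{j+1}(O(u))\cdot n^{O(1)}.
\]

In the single-pointed case there is exactly one final designated world. By Lemma~\ref{lem:nf}(1), $\varphi$ is a Boolean combination of fixed patterns of rank at most $o$, and we run the procedure for each of them. In the multi-pointed case, we write $\neg\varphi$ as a disjunction of patterns of rank at most $o+1$, run the procedure once, and negate the answer.
\end{proof}

\subsection{Overview of the Results}

On the instances of Theorem~\ref{thm:tower}, Proposition~\ref{prop:types} gives time $\tow(dh+O(1))\cdot n^{O(1)}$, and $h\le u$. So the height in part~(2) of that theorem is optimal up to an additive constant, and no saving is possible from the height $du+O(1)$ unless $\mathrm{FPT}=\mathrm{W}[1]$. For individual vocabularies we obtain the following classification, which is summarized in Table~\ref{tab}.

\begin{theorem}\label{thm:tri}
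Let $\C$ be the class of all models or of S5 models, and let $\Pi$ be a vocabulary.
\begin{enumerate}
\item If all members of $\Pi$ are factual, then $\mathrm{DBU}_\C(\Pi,S)$ is solvable in polynomial time for every $S$.
\item If all members are monotone but not all are factual, then it is solvable in time $\exp_{o+1}(O(u))\cdot n^{O(1)}$ for every $S$ of order $o\ge1$. Under ETH, for every $o\ge1$ there is an $S$ of order $o$ for which time $\exp_{o+1}(u/3)\cdot n^{O(1)}$ is impossible.
\item If some member is not monotone, then it is solvable in time $\tow(O(u))\cdot n^{O(1)}$ for every $S$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is an $S$ of order $1$ for which time $\tow(u-r(u))\cdot n^{O(1)}$ is impossible for every saving $r$.
\end{enumerate}
The same holds for the multi-pointed version, with $\exp_{o+2}$ in place of $\exp_{o+1}$. The upper bounds allow postconditions and the lower bounds do not use them.
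\end{theorem}

\begin{proof}
For (1), replace the preconditions by propositional equivalents and apply Proposition~\ref{prop:types} with all $d_i=0$. Part (2) combines Propositions~\ref{prop:mono} and~\ref{prop:pos}. Part (3) combines Propositions~\ref{prop:types} and~\ref{prop:neg}.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Vocabulary & Example & Single-pointed & Multi-pointed\\
\midrule
factual & $q$ & polynomial & polynomial\\
monotone, not factual & $\hat B_aq\wedge\hat B_a\neg q$ & $\exp_{o+1}(\Theta(u))$ & $\exp_{o+2}(\Theta(u))$\\
not monotone & $B_aq$ & $\tow(\Theta(u))$ & $\tow(\Theta(u))$\\
\bottomrule
\end{tabular}
\caption{The parameter dependence in the hardest settings of order $o\ge1$, assuming ETH.}
\label{tab}
\end{table}

\section{Discussion \& Conclusions}\label{sec:disc}

The analysis in \cite{prs15} follows the FPT-cognition thesis \cite{vr}, under which a plausible cognitive model must be fixed-parameter tractable for parameters that are small in practice. Our results show that the two tractable regions of DBU meet this requirement in very different ways. For $\{e,u\}$, the dependence is polynomial in $e^u$. If $e$ is unrestricted, then even with all other parameters bounded the dependence is non-elementary, unless $\mathrm{FPT}=\mathrm{W}[1]$. This does not mean that any instance takes time non-elementary in its size, since time $n^{O(u)}$ always suffices. The tower is the price of making the exponent of $n$ independent of $u$. It is a worst-case statement, and it leaves open how often such instances occur in everyday reasoning.

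The results also refine the role of the order of ToM, which was found in \cite{prs15,prs18} not to be a source of intractability. When actions can reveal knowledge, a low order indeed offers no protection, because the tower appears at order one. When actions can reveal only facts and ignorance, the order determines the number of exponentials exactly, assuming ETH. In that case, modeling the observer's own uncertainty by multi-pointed models costs as much as one further order. The model thus predicts an asymmetry between the two observations at the card table, and it would be interesting to see whether people show it.

Two questions remain. First, for an individual non-monotone vocabulary of depth $d$, we place the height of the tower between roughly $u$ and $du$. Both ends occur, but we do not determine the exact factor for every vocabulary. Second, our classification uses the freedom to rename agents and propositions in order to keep neighboring gadgets apart. A classification for preconditions that are tied to particular agents would need a different construction.

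\end{document}
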